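# Few-shot Multi-Task Learning at the Interpolation Threshold: Meta Subspace Pursuit Is Nearly Minimax Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $T$ linear regression tasks in dimension $d$ whose coefficients lie in an unknown $s$-dimensional subspace. If each task has only $m=s$ samples, almost every subspace fits all the data exactly. Zhang, Liu and Zhang observed that Meta Subspace Pursuit (`Meta-SP`), which alternates a least-squares gradient step with a truncated SVD, learns the subspace nonetheless. We prove that it does so at the minimax rate, up to logarithms. For fixed $s$, Gaussian designs, moderately balanced tasks and $T\ge d\,\mathrm{polylog}\,T$, the averaged iterates of the early-stopped algorithm have sine angle error $\widetilde O(\sqrt{\sigma d/T}+d/T)$ at noise level $\sigma$. Without noise, the last iterate has error $\widetilde O(d/T)$, the square of the usual rate. These bounds follow from an oracle property: the whole trajectory stays close to gradient descent run inside the true subspace. The same property gives error $\widetilde O(\sigma\sqrt{d/T})$ for every fixed $m>s$. The algorithm starts at zero and uses no penalty, trimming or sample splitting.

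**AMS subject classifications:** 62J05, 62H12, 90C26.

## 1 Introduction

Many data sets consist of a large number of very small studies. No study supports a model by itself, but together they may reveal a few features on which every model depends. The standard description of this situation is the multi-task linear model
$$
y_t=X_t\theta_t^*+\varepsilon_t,\qquad X_t\in\mathbb R^{m\times d},\quad t\in[T],\tag{1.1}
$$
with hard parameter sharing: $\Theta^*=[\theta_1^*,\dots,\theta_T^*]^\top=W^*B^*$. Here $B^*\in\mathbb R^{s\times d}$ has orthonormal rows and $W^*$ has rows $w_t^*\in\mathbb R^s$. The goal is to learn the row space of $B^*$ when $m$ is small.

Zhang, Liu and Zhang [1] proposed `Meta-SP`, which applies iterative hard thresholding [2, 3] to the rank-constrained least-squares problem. Their most striking experiment has $m=s=5$ and $d=100$. Alternating minimization and Burer–Monteiro factorization fail there, while `Meta-SP` outperforms all its competitors.

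The loss cannot explain this, because at $m=s$ almost every subspace achieves loss zero. The theory in [1] does not explain it either. Its error bound does not decrease with $T$, a point the authors leave open. It also rests on a restricted isometry property (RIP) that fails whenever $m<d$ (Section 2.2). In this paper we show that the trajectory of the algorithm extracts essentially all the available information about the subspace.

### Related Work

Moment and spectral estimators attain error of order $\sqrt{d/T}$ for fixed $m$ and $s$ [4, 5]. Sharp dependence on the task geometry is studied in [5, 6]. For $m\ll d$ these guarantees do not vanish with the noise, and neither does the guarantee for trace-norm regularization [7].

Least-squares iterations can exploit low noise, but their analyses need overdetermined tasks. The alternating methods of [8, 9] require at least of order $s^2$ samples per task and fresh data at every iteration. The gradient method of [10] assumes that each design is nearly an isometry of $\mathbb R^d$, which forces $m\ge d$. None of these results covers $m=s$.

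The closest work is that of Yang and Wu [11], who determine the minimax risk when the $w_t^*$ are independent standard Gaussian vectors. Their Corollary 4.4 concerns fixed $m,s$, with $d\ge2s$, $0<\sigma\le1$ and $d/T$ sufficiently small. It states that the minimax mean squared chordal error is of order
$$
\frac{\sigma d}{T}+\frac{d^2}{T^2}\quad(m=s),\qquad\qquad\frac{\sigma^2d}{T}\quad(m>s).\tag{1.2}
$$
They trace the unusual rate at $m=s$ to the small singular values of square Gaussian matrices. Their estimator in that case uses tests between Hellinger balls and the known law of the coefficients. We take (1.2) as our benchmark, and reach it with a plain polynomial-time iteration and deterministic coefficients.

### A Prelude to Our Approach and Our Contributions

We begin with a heuristic. After $k$ steps of size $\eta$, gradient descent has run for time $\tau=k\eta$. It has not yet fitted directions whose singular value is below $\tau^{-1/2}$, which is the familiar effect of early stopping [12]. When $m=s$, about $T\tau^{-1/2}$ of the square matrices $X_tB^{*\top}$ have such a direction. Each supplies one unused equation for the subspace, with error about $\tau^{-1/2}$ as long as $\sigma^2\tau\le1$. This suggests a squared subspace error of
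$$
\frac{d\,\tau^{-1}}{T\tau^{-1/2}}=\frac{d}{T\sqrt\tau}.
$$
The improvement ends when $\tau$ reaches $\sigma^{-2}$, or when only $d$ unused equations remain. The two endpoints give the two terms of (1.2) for $m=s$.

The difficulty is that the destabilizing effect of the rank constraint has the same order as the pull of the unused equations. A direct Grönwall argument therefore loses a power of $\tau$. We avoid the loss by adding to the squared error a decaying weight on the slowest direction of each task.

This device is modelled on Alinhac's ghost weight for wave equations [13]. Our basic identity is an exact form of the curvature inequality for rank constraints of Barber and Ha [14]. We control individual tasks by leave-one-out runs, as in [15, 16].

Our contributions are the following.

1. We prove that `Meta-SP` stays within squared Frobenius distance $\widetilde O(d)$ of an oracle that knows $B^*$, for up to polynomially many iterations (Theorem 3.1).
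2. At $m=s$ we deduce the rate (1.2) up to logarithms (Theorem 3.2). We know of no earlier guarantee of this order for a least-squares iteration.
3. The same proof covers every fixed $m>s$. For Gaussian designs and small steps, this answers the question of [1] on how the error depends on $T$.

### Organization of the Paper

Section 2 gives the assumptions and explains why RIP is unavailable. Section 3 states the results, and Section 4 lists open questions. The main proofs are in Appendix A.

### Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_i(\cdot)$ for the $i$-th largest singular value. The distance $\sin\angle(B,B^*)$ is the sine of the largest principal angle between the row spaces. We set $Y=(y_t)_t$ and $\mathcal A(\Theta)=(X_t\theta_t)_t$. The symbol $\widetilde O$ hides powers of $\log T$.

## 2 Problem setup and main assumptions

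### 2.1 The statistical model

Fix integers $m\ge s\ge1$ and a number $\mu\ge1$. The quantities $d>s$, $T$ and $\sigma$ may vary.

**Assumption 2.1.** The entries of the $X_t$ are $\mathcal N(0,1)$, those of the $\varepsilon_t$ are $\mathcal N(0,\sigma^2)$, and all are independent. Moreover $0\le\sigma^2\le\mu$.

**Assumption 2.2 (Task Diversity).** The $w_t^*$ are deterministic and satisfy $T^{-1}\sum_t\exp(\|w_t^*\|^2/\mu)\le2$. The smallest eigenvalue $\lambda_s$ of $\Xi^*=T^{-1}W^{*\top}W^*$ is at least $1/\mu$.

**Assumption 2.3 (Balance).** If $m=s$, then $\bar\kappa:=\operatorname{tr}\Xi^*/(s\lambda_s)\le(s+6)/7$.

Assumption 2.3 imposes nothing if $m>s$ or $s=1$. Standard Gaussian coefficients, as used in [1, 11], satisfy Assumptions 2.2 and 2.3 with probability $1-O(T^{-2})$ for a suitable $\mu$.

### 2.2 Failure of the Restricted Isometry Property

**Proposition 2.4.** If $m<d$, the rank-one restricted isometry constant of $\mathcal A/\sqrt m$ is at least $1$. If $m=s$, then almost surely almost every $s$-dimensional subspace contains the rows of a solution of $\mathcal A(\Theta)=Y$.

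*Proof.* For a nonzero $x\in\ker X_1$, the matrix $e_1x^\top$ lies in the kernel of $\mathcal A$. If $m=s$, all the matrices $X_tB^\top$ are invertible for almost every $B$, and we take $\theta_t=B^\top(X_tB^\top)^{-1}y_t$. ∎

The first obstruction is also noted in [7, 8]. The RIP argument of [1] proves concentration for one fixed subspace, whereas RIP requires it for all subspaces at once.

## 3 The method

### 3.1 The `Meta-SP` algorithm and its oracle

Let $\mathcal H_s$ denote best rank-$s$ approximation. Starting from $\Theta^{(0)}=0$, `Meta-SP` iterates
$$
\Theta^{(k+1)}=\mathcal H_s\big(\Theta^{(k)}+\eta R^{(k)}\big),\qquad R^{(k)}=\mathcal A^*\big(Y-\mathcal A(\Theta^{(k)})\big).
$$
The $t$-th row of $R^{(k)}$ is $X_t^\top(y_t-X_t\theta_t^{(k)})$, and $\eta=\gamma/m$ in the notation of [1]. Let $B^{(k)}$ be an orthonormal basis of the row space of $\Theta^{(k)}$. Let $\bar B^{(K)}$ span the top $s$ eigenvectors of $K^{-1}\sum_{k=1}^KB^{(k)\top}B^{(k)}$.

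The *oracle* knows $B^*$ and runs gradient descent separately in each task:
$$
\Theta^{\circ(0)}=0,\qquad\Theta^{\circ(k+1)}=\Theta^{\circ(k)}+\eta\,\mathcal A^*\big(Y-\mathcal A(\Theta^{\circ(k)})\big)B^{*\top}B^*.
$$

### 3.2 Theoretical analysis of `Meta-SP`

Put $\tau_k=k\eta$ and $\Lambda=(\log T)^A$. With the convention $1/0=\infty$, define
$$
\begin{aligned}
m=s:&\quad p(\tau)=\max\{1,\tau\}^{-1/2},&&\tau_*=\max\Big\{1,\ \min\Big\{\frac1{\Lambda\sigma^2},\Big(\frac{T}{d\Lambda^2}\Big)^2\Big\}\Big\},\\
m>s:&\quad p(\tau)=1,&&\tau_*=\max\Big\{1,\ \frac1{\Lambda\sigma^2}\Big\}.
\end{aligned}
$$

**Theorem 3.1 (Oracle property).** There are an absolute constant $A$ and a number $T_0(m,s,\mu)$ with the following property. Suppose that Assumptions 2.1–2.3 hold and that
$$
T\ge\max\{T_0,\ d\Lambda^2\},\qquad\frac1T\le\eta\le\frac1{d\Lambda}.
$$
Then with probability at least $1-T^{-2}$, simultaneously for all $K\ge1$ with $\tau_K\le\tau_*$,
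$$
\big\|\Theta^{(K)}-\Theta^{\circ(K)}\big\|_F^2+\eta\sum_{k=1}^KT\,p(\tau_k)\sin^2\angle(B^{(k)},B^*)\le d\Lambda.\tag{3.1}
$$

The proof is in Appendix A.5. The next theorem, proved in Appendix A.6, gives the resulting rates.

**Theorem 3.2 (Subspace error).** Under the same conditions, with probability at least $1-T^{-2}$, every iterate with $0<\tau_k\le\tau_*$ satisfies
$$
\sin^2\angle(B^{(k)},B^*)\le\Lambda\min\{d/T,\ 1/\tau_k\},\tag{3.2}
$$
and the following hold with $K=\lfloor\tau_*/\eta\rfloor$.

(i) If $m=s$, then
$$
\sin\angle(\bar B^{(K)},B^*)\le\Lambda^2\Big(\sqrt{\frac{\sigma d}T}+\frac dT\Big),\qquad\sin\angle(B^{(K)},B^*)\le\Lambda^3\Big(\sigma+\frac dT\Big).
$$

(ii) If $m>s$ and $\sigma>0$, then $\sin\angle(\bar B^{(K)},B^*)\le\Lambda^2\sigma\sqrt{d/T}$.

(iii) If $m>s$ and $\sigma=0$, then $\Theta^{(k)}\to\Theta^*$ as $k\to\infty$.

#### 3.2.1 Remarks on the Main Theoretical Results

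*Optimality.* The squares of the bounds for $\bar B^{(K)}$ match (1.2) up to logarithms. At $m=s$ the failure probability is at most of order $d^2/T^2$. The bound therefore also holds in mean square in the model of [11], where `Meta-SP` is minimax optimal up to logarithms.

*Coefficients.* By (3.1), the root mean square error $\|\Theta^{(k)}-\Theta^*\|_F/\sqrt T$ differs from that of the oracle by at most $\sqrt{d\Lambda/T}$.

*Computation.* With $m=s$ and $\eta=1/(d\Lambda)$, at most $T^2/d$ iterations are used. Up to logarithms, this is the step size of the $m=s=5$ experiment in [1], where $\gamma=0.05=m/d$.

*Scope.* We do not track the dependence of $T_0$ on $m,s,\mu$, and the constants are too large to certify that particular experiment. The stopping time uses $\sigma$. If only an upper bound on $\sigma$ is known, the same rates hold with that bound in its place.

## 4 Concluding Remarks

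At $m=s$ the least-squares loss does not identify the shared subspace, but the path of `Meta-SP` estimates it at nearly the optimal rate. Three questions remain open. We do not control the iterates after time $\tau_*$, so their limit at $m=s$ is unknown. We do not know whether Assumption 2.3 can be dropped. Finally, our proof uses the independence of the features inside and outside the subspace, so non-Gaussian designs need a new argument.

## Appendix A. Proofs

### A.1 Conventions and an energy identity

Constants $c,C>0$ depend only on $m,s,\mu$. We write $a\lesssim b$ if $a\le C(\log T)^{C_0}b$ with an absolute exponent $C_0$ that does not depend on $A$. A term $o(1)$ tends to zero as $T\to\infty$, uniformly in $d,\sigma,\eta,W^*$ and the iteration number. Only finitely many exponents $C_0$ occur. We fix $A$ so large that every quantity shown to be $\lesssim\Lambda^{-1/2}$ is $o(1)$.

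After a rotation, $B^*=[I_s,0]$. Write $X_t=[G_t,Z_t]$ with $G_t\in\mathbb R^{m\times s}$. Then $y_t=G_tw_t^*+\varepsilon_t$ is independent of $Z_t$. The subscript $\perp$ selects the last $d-s$ coordinates or columns. We work on the event of Lemma A.3 below, on which $\eta\|X_t\|^2\lesssim\Lambda^{-1}$.

We usually omit the index $k$, writing $f^+$ for the next value of $f$ and $\dot f=(f^+-f)/\eta$. Residuals are $r_t=y_t-X_t\theta_t$, and $r=(r_t)_t$.

Let $k_0=\lceil\eta^{-1}\sqrt{\log\log T}\rceil$. An index is *early* if $k\le k_0$, and then $e^{C\tau}\lesssim1$. It is *late* if $k\ge k_0$ and $\tau_k\le\tau_*$, and then
$$
1/\tau=o(1),\qquad\sigma^2\tau\le\Lambda^{-1},\qquad Tp\ge d\Lambda^2.\tag{A.1}
$$
We write $\int f$ for $\eta$ times the sum of $f$ over late indices.

A *run* is `Meta-SP` applied to the tasks in $\mathcal I$, where $\mathcal I=[T]$ (the full run) or $\mathcal I=[T]\setminus\{j\}$ (run $[j]$). Run $[j]$ is independent of $Z_j$.

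**Lemma A.1.** In every run, $\|\theta_t\|^2\le\tau\|y_t\|^2$, the sequence $\|r\|$ is nonincreasing, and $\eta\sum_k\|\dot\Theta\|_F^2\le2\|Y\|^2$.

*Proof.* Truncation projects each row orthogonally, so
$$
\|\theta_t^+\|^2\le\|\theta_t+\eta X_t^\top r_t\|^2\le\|\theta_t\|^2+\eta(2r_t^\top y_t-\|r_t\|^2)\le\|\theta_t\|^2+\eta\|y_t\|^2.
$$
Optimality of $\Theta^+$ gives $\|\dot\Theta-R\|_F\le\|R\|_F$. Hence
$$
\|r^+\|^2=\|r\|^2-2\eta\langle R,\dot\Theta\rangle+\eta^2\|\mathcal A\dot\Theta\|^2\le\|r\|^2-\tfrac\eta2\|\dot\Theta\|_F^2.\qquad∎
$$

A *path* on $\mathcal I$ is a sequence $\Theta=WV^\top$, with $V=\binom{I_s}{\Delta}$, such that
$$
n_t:=X_t^\top r_t-\dot\theta_t\quad\text{satisfies}\quad V^{+\top}n_t=0\qquad(t\in\mathcal I).
$$
We take $\Delta=0$ at $k=0$. Let $P$ project onto the columns of $V$, and let $P^\perp=I-P$. The sine angle error is at most $\|\Delta\|$. Put
$$
\nu_t=n_{t\perp}=Z_t^\top r_t-\dot\theta_{t\perp},\qquad F=\sum_{t\in\mathcal I}\nu_tw_t^{+\top},
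$$
and let $\nu$ be the matrix with rows $\nu_t$. We use three kinds of path.

- A run is a path as long as $W^+$ has rank $s$. The $\eta n_t$ are the rows of the discarded part of the SVD, so $F=0$.
- The oracle is a path with $\Delta=0$, $\nu_t^\circ=Z_t^\top r_t^\circ$ and $F^\circ=\sum_tZ_t^\top r_t^\circ w_t^{\circ+\top}$.
- The full run with row $j$ deleted is a path with $F=-\nu_jw_j^{+\top}$.

For two paths on the same $\mathcal I$, let $D=\Theta-\Theta'$, $\rho=r-r'=-\mathcal AD$, $\delta_t=w_t-w_t'$ and $\Gamma=\Delta-\Delta'$. Then
$$
D_t=V\delta_t+(0,\Gamma w_t'),\qquad\sigma_s(W')\|\Gamma\|_F\le\|D_\perp\|_F+\|\Delta\|\,\|W-W'\|_F.\tag{A.2}
$$

**Lemma A.2.** Any two paths satisfy
$$
\langle D^+,\dot D\rangle+\langle\rho,\rho^+\rangle=\sum_t(\nu_t+\nu_t')^\top\Gamma^+\delta_t^+-\langle F-F',\Gamma^+\rangle.\tag{A.3}
$$
If $\|\Delta^+\|\le1$ and $\varsigma=\sigma_s(W'^+)>0$, then
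$$
(1-\beta)\|D^+\|_F\le\|D\|_F+\frac{2\eta\|F-F'\|_F}{\varsigma},\qquad\beta=(1+2\|\Delta^+\|)\frac{\eta(\|\nu\|+\|\nu'\|)}{2\varsigma}.\tag{A.4}
$$

*Proof.* We have $\dot D_t=X_t^\top\rho_t-n_t+n_t'$. The path conditions give
$$
\langle n_t,D_t^+\rangle=\nu_t^\top\Gamma^+(w_t^+-\delta_t^+),\qquad\langle n_t',D_t^+\rangle=\nu_t'^\top\Gamma^+(w_t'^++\delta_t^+).
$$
Summing over $t$ proves (A.3).

Multiplied by $\eta$, the left side of (A.3) equals $\|D^+\|_F^2-\langle D^+,(I-\eta\mathcal A^*\mathcal A)D\rangle$. This is at least $\|D^+\|_F^2-\|D^+\|_F\|D\|_F$. On the right side, (A.2) gives $\varsigma\|\Gamma^+\|_F\le2\|D^+\|_F$ and
$$
2\varsigma\|\Gamma^+\|_F\|W^+-W'^+\|_F\le(1+2\|\Delta^+\|)\|D^+\|_F^2.
$$
Cauchy–Schwarz now yields (A.4). ∎

### A.2 Properties of the design

If $m=s$, let $g_t$ be the smallest singular value of $G_t$, with left and right singular vectors $u_t,v_t$. Let $h_t$ be the next singular value, with $h_t=\infty$ if $s=1$. If $m>s$, set $g_t=0$, $v_t=0$ and $h_t=\sigma_s(G_t)$, and choose a unit vector $u_t\in\ker G_t^\top$ as a function of $G_t$.

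In both cases $G_t^\top u_t=g_tv_t$, and $z_t=Z_t^\top u_t$ is standard Gaussian and independent of $G_t$. Define
$$
\omega_t=(1-\eta g_t^2)^k,\qquad\Omega_t=(1-4\eta g_t^2)^k\le\omega_t,\qquad a_t=v_t^\top w_t^*,
$$
$$
\bar w_t=w_t^*-\omega_ta_tv_t,\qquad q_t=r_t^\circ-\omega_tg_ta_tu_t.
$$
The oracle is explicit: $r_t^\circ=(I-\eta G_tG_t^\top)^ky_t$ and $w_t^\circ=\eta\sum_{i<k}(I-\eta G_t^\top G_t)^iG_t^\top y_t$. Expanding in singular vectors gives
$$
\begin{aligned}
\|q_t\|&\le\tau^{-1/2}e^{-\tau h_t^2/2}\|w_t^*\|+\omega_t\|\varepsilon_t\|,\\
\|w_t^\circ-\bar w_t\|&\le e^{-\tau h_t^2}\|w_t^*\|+\sqrt\tau\,\|\varepsilon_t\|,\\
\|r_t^\circ\|^2&\le2\omega_t\big(\|w_t^*\|^2/\tau+\|\varepsilon_t\|^2\big).
\end{aligned}\tag{A.5}
$$
For $\Gamma\in\mathbb R^{(d-s)\times s}$, put $b_t=z_t^\top\Gamma w_t^*$, $\alpha_t=a_tz_t^\top\Gamma v_t$ and
$$
\bar Q_t(\Gamma)=(b_t-\omega_t\alpha_t)^2-\big(1-\tfrac7{16}\Omega_t\big)(b_t-2\omega_t\alpha_t)^2.
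$$
Finally, let $\bar y^2=T^{-1}\mathbb E\|Y\|^2=m(\operatorname{tr}\Xi^*+\sigma^2)$, so that $c\le\bar y\le C$.

**Lemma A.3.** With probability $1-O(T^{-3})$, the following hold for every $\mathcal I$, $t$ and $\Gamma$.

(a) We have $\|G_t\|+\|w_t^*\|+\|y_t\|\lesssim1$, $\|\varepsilon_t\|\lesssim\sigma$ and $h_t\ge T^{-2}$. There are numbers $\chi_t(\Gamma)\ge0$ with
$$
\|Z_t\Gamma\|_F\le C\sqrt{\log T}\,\|\Gamma\|_F+\chi_t(\Gamma),\qquad\sum_t\chi_t(\Gamma)^2\le Cd\|\Gamma\|_F^2.
$$
In particular $\|X_t\|^2\lesssim d$, and all weights $\pi_t\ge0$ satisfy
$$
\sum_t\pi_t\|Z_t\Gamma\|_F^2\lesssim\Big(\sum_t\pi_t+d\max_t\pi_t\Big)\|\Gamma\|_F^2.\tag{A.6}
$$

(b) There is a constant $\vartheta<1$ such that for $k<k_0$, with $\varsigma^\circ=\sigma_s(W^{\circ+})$,
$$
\|\nu^\circ\|\le(\bar y+o(1))\sqrt T,\qquad\frac{\eta\bar y\sqrt T}{\varsigma^\circ}\le\frac{\vartheta}{k+1}+C\eta,\qquad\|F^\circ\|_F\lesssim\tau^+\sqrt{dT}.
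$$
In particular $\tau^+\sqrt T\lesssim\varsigma^\circ$.

(c) At late indices, $\sigma_s(W^\circ)\ge c\sqrt T$, $\sum_t\omega_t\le CTp$, and
$$
\sum_t\omega_t\|w_t^*\|^2\|Z_t\Gamma\|_F^2\le CTp\|\Gamma\|_F^2,\qquad\sum_t\omega_t\frac{g_t^2}{h_t^2}\|w_t^*\|^2\|Z_t\Gamma\|_F^2=o(Tp)\|\Gamma\|_F^2.
$$
Moreover, $H:=\big\|\sum_te^{-\tau h_t^2}\|w_t^*\|^2Z_t^\top Z_t\big\|$ is $o(Tp)$, and
$$
\int\frac H{\tau Tp}=o(1),\qquad\int\max_t\|r_t^\circ\|^2\lesssim1,\qquad\int\frac{\|F^\circ\|_F^2}{Tp}\lesssim d.
$$

(d) At late indices, $\sum_{t\in\mathcal I}\bar Q_t(\Gamma)\ge cTp\|\Gamma\|_F^2$.

*Proof.* We use standard concentration inequalities [17], each at failure probability $O(T^{-20})$, at most $O(T^7)$ times. When taking expectations we replace factors such as $1-\eta g_t^2$ by their positive parts. This changes nothing on the event in (a).

The singular values of $G_t$ have joint density proportional to $\prod_ix_i^{m-s}e^{-x_i^2/2}\prod_{i<j}|x_i^2-x_j^2|$ [18]. Hence $\mathbb P(h_t\le x)\le Cx^2$. If $m=s$, the density of $g_t$ is bounded, continuous and positive at $0$.

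**(a)** The first bounds follow from Assumption 2.2 and tail bounds. The bound on $h_t$ fails with probability $O(T^{-3})$.

Let $Z_S$ stack the matrices $Z_t$, $t\in S$. A union bound gives $\|Z_S\|^2\le C_1(d+|S|\log T)$ simultaneously for all $S\subseteq[T]$. Define
$$
\chi_t=\big(\|Z_t\Gamma\|_F-\sqrt{C_1\log T}\,\|\Gamma\|_F\big)_+.
$$
Applying the bound to $S=\{t:\chi_t>0\}$ gives $\sum_t\chi_t^2\le C_1d\|\Gamma\|_F^2$.

**(b)** We have $\|w_t^\circ\|\le\tau\|G_t^\top y_t\|$ and $\|w_t^\circ-\tau G_t^\top y_t\|\le\tau^2\|G_t\|^3\|y_t\|$. Wishart moments give
$$
T^{-1}\sum_t\mathbb E\,G_t^\top y_ty_t^\top G_t=m(m+1)\Xi^*+\bar y^2I_s.
$$
By rotation invariance $\mathbb Ew_t^\circ=\phi w_t^*$ for a scalar $\phi$. Restricting to the event $\frac12I\preceq G_t^\top G_t\preceq I$ shows $\phi\ge c\min\{\tau,1\}$. The mean of $W^{\circ\top}W^\circ/(T\tau^2)$ therefore has smallest eigenvalue at least
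$$
\max\big\{\bar y^2+2/\mu-C\tau,\ \ c\min\{1,\tau^{-2}\}\big\}.
$$
By Rosenthal's inequality, this matrix and $\|Y\|^2/T$ are within $T^{-1/4}$ of their means. Deleting a task changes them by $\lesssim1/T$. The second claim follows by treating separately the cases where $\tau^+$ is below and above a small constant.

Given all $G_t$ and $\varepsilon_t$, the rows of $\nu^\circ$ are independent $\mathcal N(0,\|r_t^\circ\|^2I)$ vectors. Gordon's inequality and Gaussian concentration give
$$
\|\nu^\circ\|\le\|r^\circ\|+C\sqrt{d+\log T}\,\max_t\|r_t^\circ\|.
$$
Since $\|r_t^\circ\|\le\|y_t\|$, the first claim follows.

With the required probability, the squared norm of a centred Gaussian vector is at most $C\log T$ times its mean. The conditional mean of $\|F^\circ\|_F^2$ is $(d-s)\sum_t\|r_t^\circ\|^2\|w_t^{\circ+}\|^2$, which gives the third claim.

**(c)** Let $\pi_t$ be real functions of $G_t$ with $|\pi_t|\lesssim1$ and $\sum_t\mathbb E|\pi_t|\le CTp$. Let $x_t$ be $z_t$ or a fixed row of $Z_t$. Bernstein's inequality on a net of the sphere gives
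$$
\Big\|\sum_t\pi_tx_tx_t^\top-\sum_t(\mathbb E\pi_t)I\Big\|\lesssim\sqrt{dTp}+d\lesssim Tp/\Lambda.\tag{A.7}
$$
We apply this at all late indices with $\tau\le T^5$. Larger times occur only if $m>s$, and then $\omega_t=\Omega_t=1$ does not depend on time.

If $m=s$, substituting $g_t=x/\sqrt\tau$ and using dominated convergence gives a constant $c_s>0$ with
$$
\mathbb E\,\Omega_t^i\omega_t^j=(c_s+o(1))\,(4i+j)^{-1/2}\,p\tag{A.8}
$$
for fixed $(i,j)\ne(0,0)$. Also
$$
\mathbb E\,\omega_tg_t^2/h_t^2\le\mathbb P(h_t\le\tau^{-1/3})+\tau^{2/3}\,\mathbb E\,\omega_tg_t^2\le C\tau^{-2/3}=o(p).
$$
With (A.7) and the scalar Bernstein inequality, this proves the three bounds involving $\omega_t$. For $m>s$ they follow in the same way, with $g_t=0$.

Since $\mathbb Ee^{-\tau h_t^2}\le C/\tau$, (A.7) gives $H\le CT/\tau+Tp\Lambda^{-1/2}$ for $\tau\le T^5$. For $\tau>T^5$, the bound $h_t\ge T^{-2}$ gives $H\le T/\tau$. Both claims on $H$ follow.

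At late indices $\|w_t^\circ-w_t^*\|\le\exp(-\tau_{k_0}\sigma_s(G_t)^2)\|w_t^*\|+\sqrt\tau\|\varepsilon_t\|$. Hoeffding's inequality and (A.1) give $\|W^\circ-W^*\|_F^2=o(T)$, so $\sigma_s(W^\circ)\ge c\sqrt T$. Also $\|w_t^\circ\|\lesssim1$.

If $m=s$, then $\|r_t^\circ\|^2\lesssim\omega_t(\tau^{-1}+\sigma^2)$ and $\tau_*\le T^2$. If $m>s$, then $\|r_t^\circ\|^2=\|q_t\|^2\lesssim\tau^{-1}e^{-\tau/T^4}+\sigma^2$. In both cases $\int\max_t\|r_t^\circ\|^2\lesssim1$ and $\int\|r^\circ\|^2/(Tp)\lesssim1$. The Gaussian norm bound from (b), applied to the whole sequence $F^\circ/\sqrt{Tp}$, gives the last claim.

**(d)** We can write $\bar Q_t=z_t^\top\Gamma M_t\Gamma^\top z_t$, where $M_t$ is a function of $G_t$ with $\|M_t\|\le C\omega_t\|w_t^*\|^2$. By (A.7), applied to each entry of $M_t$, the sum is within $o(Tp)\|\Gamma\|_F^2$ of its mean. Deleting a task changes it by $\lesssim d\|\Gamma\|_F^2$. It remains to bound the mean.

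Put $S=\sum_t\|\Gamma w_t^*\|^2\ge T\lambda_s\|\Gamma\|_F^2$. If $m>s$, the mean is $\frac7{16}S$.

If $m=s$, then $v_t$ is uniform on the sphere up to sign and independent of $g_t$. Therefore
$$
\sum_t\mathbb Eb_t^2=S,\qquad\sum_t\mathbb Eb_t\alpha_t=\frac Ss,\qquad\sum_t\mathbb E\alpha_t^2=\frac{T\operatorname{tr}\Xi^*\,\|\Gamma\|_F^2+2S}{s(s+2)}\le\frac{\bar\kappa S}s.
$$
Expand
$$
\bar Q_t=\tfrac7{16}\Omega_tb_t^2+\big(2-\tfrac74\Omega_t\big)\omega_tb_t\alpha_t-\big(3-\tfrac74\Omega_t\big)\omega_t^2\alpha_t^2.
$$
By (A.8), the means of the three coefficients, divided by $c_sp$, tend to
$$
\tfrac7{32}>0.218,\qquad2-\tfrac7{4\sqrt5}>1.217,\qquad\tfrac3{\sqrt2}-\tfrac7{4\sqrt6}<1.407.
$$
Assumption 2.3 gives $0.218s+1.217-1.407\bar\kappa\ge0.017s$. Hence the mean is at least $(0.017-o(1))c_spS$. ∎

### A.3 The early phase

By independence, we may add to our event the bounds
$$
\|Z_j\Delta^{[j]}\|_F\lesssim\|\Delta^{[j]}\|_F\tag{A.9}
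$$
for all $j$ and all early indices at which $\Delta^{[j]}$ is defined.

**Lemma A.4.** Every run is a path up to $k_0$. At early indices it satisfies $\|\Theta-\Theta^\circ\|_F\lesssim\tau\sqrt d$ and $\|\Delta\|_F\lesssim\sqrt{d/T}$. The full run with row $j$ deleted is within Frobenius distance $\lesssim\tau\sqrt{d/T}$ of run $[j]$.

*Proof.* Suppose that up to some index $k<k_0$ every run is a path with
$$
\|\Theta-\Theta^\circ\|_F\le\tau\sqrt{d\Lambda},\qquad\max_{t\in\mathcal I}\|Z_t\Delta\|_F\le1.
$$
This is true at $k=0$. We prove it, and the conclusions of the lemma, at $k+1$. By Lemma A.3(b) and (A.2), the hypothesis gives $\sigma_s(W)=(1+o(1))\sigma_s(W^\circ)$ and $\|\Delta\|_F\lesssim\sqrt{d\Lambda/T}$.

*Step 1: the discarded part.* Lemma A.1 gives $\|w_t\|\lesssim1$, hence $\|r_t\|\lesssim1$. From $r_t^\circ-r_t=G_t(w_t-w_t^\circ)+Z_t\Delta w_t$ we get $\|r-r^\circ\|^2\lesssim d\Lambda$. Then (A.6), with $\pi_t=\|r_t-r_t^\circ\|^2$, gives $\|R_\perp-\nu^\circ\|^2\lesssim d\Lambda$.

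The first $s$ columns of $R$ have norm $\lesssim\sqrt T$, so $\|R\|\lesssim\sqrt T$. Let $\hat\Theta=\Theta+\eta R$. Since $\Theta P^\perp=0$,
$$
\sigma_{s+1}(\hat\Theta)/\eta\le\|RP^\perp\|\le\|R_\perp\|+\|R\|\|\Delta\|\le(\bar y+o(1))\sqrt T.\tag{A.10}
$$

*Step 2: the path continues.* Write
$$
\hat\Theta=[\hat W,\hat\Theta_\perp]=[W^{\circ+},\eta\nu^\circ]+(I-\eta\mathcal A^*\mathcal A)(\Theta-\Theta^\circ).
$$
The last term has norm $\lesssim\Lambda^{-1/2}\varsigma^\circ$. Also $\|W^{\circ+}\|\lesssim\varsigma^\circ$ and $\nu^{\circ\top}W^{\circ+}=F^\circ$. Lemma A.3(b) therefore gives
$$
\sigma_s(\hat W)^2-\|\hat\Theta_\perp\|^2\ge c(\varsigma^\circ)^2,\qquad\|\hat\Theta_\perp^\top\hat W\|\lesssim\Lambda^{-1/2}(\varsigma^\circ)^2.
$$
By the Davis–Kahan theorem for $\hat\Theta^\top\hat\Theta$, the next sine angle error is at most the second quantity divided by the first. So the path continues, with $\|\Delta^+\|=o(1)$, and (A.10) bounds $\|\nu\|$.

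*Step 3: comparison with the oracle.* In (A.4), the coefficient at each step $i\le k$ satisfies $\beta_i\le\vartheta'/(i+1)+C\eta$ for a constant $\vartheta'<1$. Thus $1-\beta_i\ge(1-\frac{\vartheta'}{i+1})(1-C'\eta)$.

If $x_0=0$ and $(1-\beta_i)x_{i+1}\le x_i+\eta f$, induction on $i$ now gives
$$
x_i\le(1-\vartheta')^{-1}(1-C'\eta)^{-i}\,\tau_if\lesssim\tau_if.\tag{A.11}
$$
Here $f\lesssim\sqrt d$ by Lemma A.3(b). Hence $\|\Theta^+-\Theta^{\circ+}\|_F\lesssim\tau^+\sqrt d$, and $\|\Delta^+\|_F\lesssim\sqrt{d/T}$ by (A.2).

*Step 4: comparison with run $[j]$.* In the full run put $L=1+\|Z_j\Delta^+\|_F$. The inequality $\|\theta_j^+\|\le\|\theta_j\|+\eta\|X_jV^+\|\|r_j\|$ gives $\|w_j\|\lesssim\tau$ up to index $k$, and $\|w_j^+\|\lesssim L\tau^+$. For $k\ge1$,
$$
\|P^{+\perp}\theta_j\|\le\frac{\|w_j\|\,\|\Theta P^{+\perp}\|}{\sigma_s(W)}\le\frac{2\eta\|R\|\,\|w_j\|}{\sigma_s(W)}\lesssim\eta,
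$$
and the left side is zero for $k=0$. Since $\eta n_j=P^{+\perp}(\theta_j+\eta X_j^\top r_j)$, we get $\|\nu_j\|\lesssim\sqrt d$.

Now compare the full run without row $j$ to run $[j]$. By Step 3, (A.11) applies, this time with $f\lesssim L\sqrt{d/T}$. It gives $\|D^+\|_F\lesssim L\tau^+\sqrt{d/T}$ and $\|\Gamma^+\|_F\lesssim L\sqrt d/T$. By (A.9),
$$
L-1\le\|Z_j\Delta^{[j]+}\|_F+\|Z_j\|\|\Gamma^+\|_F\lesssim\sqrt{d/T}+Ld/T.
$$
So $L-1=o(1)$ for every $j$. Finally, $\|Z_t\Delta^{[j]+}\|_F\le\|Z_t\Delta^+\|_F+\|Z_t\|\|\Gamma^+\|_F=o(1)$. This closes the induction. ∎

### A.4 Stability in the late phase

Fix a late index $K$. In this subsection, $\int$ and $\max$ range over those $k\ge k_0$ for which the expression involves only iterates up to $K$. We write $\int^l$ when $K$ is replaced by $l$.

A path is *good* if, for every $t\in\mathcal I$,
$$
\max\|\Theta-\Theta^\circ\|_F^2+\int\|r-r^\circ\|^2\le d\Lambda,\qquad\int\big(\|\Delta\|_F^2+\|Z_t\Delta\|_F^2\big)\le\Lambda^{-1}.\tag{A.12}
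$$
It is *regular* if in addition
$$
\max\|w_t\|+\int\|r_t\|^2\lesssim1,\qquad\int\big(\|\dot\Theta_\perp\|_F^2+T\|\dot\Delta\|_F^2\big)\lesssim d\Lambda.\tag{A.13}
$$
The oracle is regular. A good path has $\sigma_s(W)\ge c\sqrt T$ and $\|\Delta\|_F^2\le Cd\Lambda/T$. By (A.2), two good paths satisfy $\|\Gamma\|_F\le C\|D\|_F/\sqrt T$.

**Lemma A.5.** Consider two good paths with $\int\|\dot\Delta\|_F^2\lesssim1$ and $\max\|w_t'\|+\int\|r_t'\|^2\lesssim1$. For $k_0\le l\le K$,
$$
\|D_t^{(l)}\|^2+\int^l\|\rho_t\|^2\lesssim\int^l\big(\|Z_t\Gamma\|_F^2+\|\Gamma\|_F^2\big)+\zeta_t,
$$
where $\zeta_t=\|D_t^{(k_0)}\|^2+\max\|\Gamma\|_F^2+\big(\int\|\Gamma\|_F^2\big)\big(\int\|\dot\theta'_{t\perp}\|^2\big)$.

*Proof.* Omit $t$, and put $e=PD$ and $\varphi=XP^\perp D$. By (A.2), $P^\perp D=P^\perp(0,\Gamma w')$. Hence $\|P^\perp D\|\lesssim\|\Gamma\|_F$ and
$$
\varphi=Z\Gamma w'-XV(V^\top V)^{-1}\Delta^\top\Gamma w',\qquad\|\varphi\|\lesssim\|Z\Gamma\|_F+(1+\|Z\Delta\|_F)\|\Gamma\|_F.
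$$
Since $P^+n=0$,
$$
e^+=P^+(e+\eta X^\top\rho)+\eta f,\qquad f=\eta^{-1}P^+P^\perp D+P^+n'.
$$
We have $\|P^+P^\perp\|\le\eta\|\dot\Delta\|$ and $\|P^+n'\|\le\|V^{+\top}n'\|=\|\Gamma^{+\top}\nu'\|$. Thus
$$
\|f\|\lesssim\|\dot\Delta\|\|\Gamma\|_F+\|Z\Gamma^+\|_F\|r'\|+\|\Gamma^+\|_F\|\dot\theta'_\perp\|.
$$
By Cauchy–Schwarz and (A.12), both $\int^l\|\varphi\|^2$ and $(\int^l\|f\|)^2$ obey the asserted bound.

Using $Xe=-\rho-\varphi$, we obtain
$$
\|e^+\|^2\le\|e\|^2-\tfrac\eta2\|\rho\|^2+\eta\|\varphi\|^2+2\eta\|e^+\|\|f\|.
$$
Sum over $k$ and absorb $\max_{k\le l}\|e\|$ by Young's inequality. Then use $\|D\|\le\|e\|+\|P^\perp D\|$, and $\eta\|\rho\|^2\le\|D\|^2$ at the last index. ∎

**Lemma A.6.** Every good run is regular.

*Proof.* We have $W^+\dot\Delta^\top=\dot\Theta_\perp-\dot W\Delta^\top$. Lemma A.1 then gives $\int\|\dot\Delta\|_F^2\lesssim1$ and $\int\|\dot W\Delta^\top\|_F^2\lesssim d\Lambda$. Apply Lemma A.5 with the oracle as the second path. Here $\zeta_t\lesssim1$ by Lemma A.1, so the first part of (A.13) follows.

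Since $F=0$, we have $W^{+\top}\dot\Theta_\perp=W^{+\top}R_\perp$. Projecting onto the columns of $W^+$ gives
$$
\|W^+\dot\Delta^\top\|_F\le CT^{-1/2}\|R_\perp^\top W^+\|_F+\|\dot W\Delta^\top\|_F.
$$
The stacked matrix $Z$ has $\|Z\|^2\lesssim T$, so
$$
\|R_\perp^\top W^+-F^\circ\|_F^2\lesssim T\sum_t\|r_tw_t^{+\top}-r_t^\circ w_t^{\circ+\top}\|_F^2\lesssim T\big(\|r-r^\circ\|^2+d\Lambda\max_t\|r_t^\circ\|^2\big).
$$
By Lemma A.3(c), $\int\|W^+\dot\Delta^\top\|_F^2\lesssim d\Lambda$. This gives the second part. ∎

The next proposition is the main estimate.

**Proposition A.7.** For two regular paths on the same $\mathcal I$, let
$$
\mathcal E^2=\max\|D\|_F^2+\int\big(\eta\|\dot D\|_F^2+\|\rho\|^2+Tp\|\Gamma\|_F^2\big).
$$
Then
$$
\mathcal E^2\le C\|D^{(k_0)}\|_F^2+C\int\frac{\|F-F'\|_F^2}{Tp}.
$$

*Proof.* Consecutive values of $p$, and of $\omega_t$, differ by a factor of at most $2$. By (A.1) and regularity,
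$$
d\Lambda\int\|\Gamma\|_F^2\le\mathcal E^2/\Lambda,\qquad\sum_t\zeta_t\lesssim\mathcal E^2.\tag{A.14}
$$
We write $\mathrm{err}$ for any scalar sequence with $\int|\mathrm{err}|=o(\mathcal E^2)$.

*Step 1: the leading part of $\nu_t$.* Write
$$
\nu_t=\omega_tg_ta_tz_t+\tilde\nu_t,\qquad\tilde\nu_t=Z_t^\top q_t-\dot\theta_{t\perp}+Z_t^\top(r_t-r_t^\circ),
$$
and likewise for $\nu_t'$. We claim that
$$
\sum_t\big(\|\Gamma^{+\top}\tilde\nu_t\|+\|\Gamma^{+\top}\tilde\nu_t'\|\big)\|D_t^+\|=\mathrm{err}.\tag{A.15}
$$
We treat the three parts of $\tilde\nu_t$ in turn. The argument for $\tilde\nu_t'$ is identical.

By (A.5) and (A.6), $\sum_t\|\Gamma^{+\top}Z_t^\top q_t\|^2\le(2H/\tau+J)\|\Gamma^+\|_F^2$ with $J\lesssim\sigma^2Tp$. The first part therefore contributes at most
$$
C\mathcal E^2\Big(\int\frac{2H/\tau+J}{Tp}\Big)^{1/2}=o(\mathcal E^2).
$$
The second contributes at most $\mathcal E(\int\|\Gamma\|_F^2)^{1/2}(\int\|\dot\Theta_\perp\|_F^2)^{1/2}\lesssim\Lambda^{-1/2}\mathcal E^2$.

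For the third, split $\|Z_t\Gamma^+\|_F$ as in Lemma A.3(a). The term $C\sqrt{\log T}\|\Gamma^+\|_F$ is handled like the second part, using (A.12). Put $\pi_t=\int\|r_t-r_t^\circ\|^2$, so that $\pi_t\lesssim1$ and $\sum_t\pi_t\le d\Lambda$. Lemma A.5, (A.6) and (A.14) give $\sum_t\pi_t\max\|D_t\|^2\lesssim\mathcal E^2$. The term $\chi_t$ thus contributes at most
$$
\Big(\int\sum_t\chi_t(\Gamma^+)^2\Big)^{1/2}\Big(\sum_t\pi_t\max\|D_t\|^2\Big)^{1/2}\lesssim\mathcal E^2/\Lambda.
$$
This proves (A.15).

*Step 2: linearization in a weighted norm.* Call an array $f_t$ *bounded* if $\int\sum_t\omega_t\|f_t\|^2\le C\mathcal E^2$. Write $f_t\approx f_t'$ if $\int\sum_t\omega_t\|f_t-f_t'\|^2=o(\mathcal E^2)$. We need three estimates.

First, since $\omega_t$ is nonincreasing in $k$, Lemma A.5 and (A.6) give
$$
\sum_t\max\big(\omega_t\|D_t^+\|^2\big)\lesssim\int\sum_t\omega_t\big(\|Z_t\Gamma\|_F^2+\|\Gamma\|_F^2\big)+\sum_t\zeta_t\lesssim\mathcal E^2.
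$$
With (A.12), this yields
$$
\int\sum_t\omega_t\big(\|\Delta^+\|_F^2+\|Z_t\Delta^+\|_F^2\big)\|D_t^+\|^2\lesssim\mathcal E^2/\Lambda.\tag{A.16}
$$

Second, every regular path and every matrix $\Gamma$ satisfy
$$
\sum_t\omega_t\|Z_t\Gamma(w_t-\bar w_t)\|^2=o(Tp)\|\Gamma\|_F^2.\tag{A.17}
$$
Indeed, by (A.6) the part $w_t-w_t^\circ$ contributes $\lesssim d\Lambda\|\Gamma\|_F^2$. The two parts of $w_t^\circ-\bar w_t$ in (A.5) contribute at most $CH\|\Gamma\|_F^2$ and $\lesssim(Tp/\Lambda)\|\Gamma\|_F^2$. Since $\|\bar w_t^+-\bar w_t\|\lesssim\eta$, (A.17) also holds with $w_t^+$ in place of $w_t$.

Third, $\rho_t^+-\rho_t=-\eta X_t\dot D_t$ gives
$$
\int\|\rho^+-\rho\|^2\lesssim\mathcal E^2/\Lambda.\tag{A.18}
$$

Now $-\rho_t^+=G_t\delta_t^++Z_t\Gamma^+w_t'^++Z_t\Delta^+\delta_t^+$. By (A.16) and (A.17),
$$
G_t\delta_t^+\approx-\rho_t^+-Z_t\Gamma^+\bar w_t.
$$
Evaluate $b_t$ and $\alpha_t$ at $\Gamma^+$, and define
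$$
\bar\rho_t=u_t^\top\rho_t^+,\qquad\psi_t=b_t-\omega_t\alpha_t=z_t^\top\Gamma^+\bar w_t,\qquad\xi_t=-\bar\rho_t-\psi_t,
$$
$$
x_t=v_t^\top V^\top D_t=v_t^\top\delta_t+v_t^\top\Delta^\top D_{t\perp}.
$$
By Lemma A.3(c), the arrays $\bar\rho_t,\alpha_t,\psi_t,\xi_t$ and $G_t\delta_t^+$ are bounded. Taking the $u_t$ component of the relation above, and using (A.16) and (A.18), we get
$$
g_tv_t^\top\delta_t^+\approx\xi_t,\qquad g_tx_t^+\approx\xi_t,\qquad u_t^\top\rho_t\approx\bar\rho_t.\tag{A.19}
$$

*Step 3: the plain energy.* By (A.15), the sum in (A.3) equals
$$
2\sum_t\omega_ta_tz_t^\top\Gamma^+(g_t\delta_t^+)+\mathrm{err}.
$$
The component of $g_t\delta_t^+$ orthogonal to $v_t$ has norm at most $(g_t/h_t)\|G_t\delta_t^+\|$. By Cauchy–Schwarz and Lemma A.3(c), it contributes $\mathrm{err}$. With (A.18) and (A.19), the identity (A.3) becomes
$$
\frac{\|D^+\|_F^2-\|D\|_F^2}{2\eta}+\frac\eta2\|\dot D\|_F^2+\|\rho^+\|^2=2\sum_t\omega_t\alpha_t\xi_t-\langle F-F',\Gamma^+\rangle+\mathrm{err}.\tag{A.20}
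$$

*Step 4: the decaying weight.* The path conditions give $V^{+\top}\dot D_t=(G_t+Z_t\Delta^+)^\top\rho_t+\Gamma^{+\top}\nu_t'$. Hence
$$
\dot x_t=g_t(u_t^\top\rho_t+\omega_t\alpha_t)+f_t,\qquad f_t=v_t^\top\big[(Z_t\Delta^+)^\top\rho_t+\Gamma^{+\top}\tilde\nu_t'+\dot\Delta^\top D_{t\perp}\big].
$$
We check that $\sum_t\Omega_tx_t^+f_t=\mathrm{err}$, using $|x_t|\le2\|D_t\|$. The first two terms of $f_t$ are covered by (A.16) and (A.15). For the third, (A.2) gives $\|D_\perp\|_F\lesssim\sqrt T\|\Gamma\|_F+\|\Delta\|\mathcal E$. So (A.12)–(A.14) give $\int\|\dot\Delta\|\|D_\perp\|_F\lesssim\Lambda^{-1/2}\mathcal E$, as required.

Since $\dot\Omega_t=-4g_t^2\Omega_t$, (A.19) yields
$$
\begin{aligned}
\sum_t\frac{\Omega_t^+(x_t^+)^2-\Omega_tx_t^2}{2\eta}&\le\sum_t\Omega_t\big[-2(g_tx_t^+)^2+x_t^+\dot x_t\big]\\
&=\sum_t\Omega_t\big[-2\xi_t^2+\xi_t(\bar\rho_t+\omega_t\alpha_t)\big]+\mathrm{err}.
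\end{aligned}\tag{A.21}
$$

*Step 5: coercivity.* Let $\mathcal V=\frac12\|D\|_F^2+\frac12\sum_t\Omega_tx_t^2$, which is comparable to $\|D\|_F^2$. Adding (A.20) and (A.21) gives
$$
\dot{\mathcal V}+\frac\eta2\|\dot D\|_F^2+\sum_t\big(\|\rho_t^+\|^2-\bar\rho_t^2+Q_t\big)\le-\langle F-F',\Gamma^+\rangle+\mathrm{err},
$$
where, omitting $t$,
$$
\begin{aligned}
Q&=\bar\rho^2-\Omega\bar\rho\xi+2\Omega\xi^2-(2+\Omega)\omega\alpha\xi\\
&=(1+3\Omega)\xi^2+(2+\Omega)(\psi-\omega\alpha)\xi+\psi^2.
\end{aligned}
$$
For $0\le\Omega\le1$,
$$
\frac{(2+\Omega)^2}{4(1+3\Omega)}=1-\frac{\Omega(8-\Omega)}{4(1+3\Omega)}\le1-\frac7{16}\Omega.
$$
Minimizing over $\xi$ therefore shows that
$$
Q_t\ge\bar Q_t(\Gamma^+)\quad\text{for every value of }\bar\rho_t.\tag{A.22}
$$
By Lemma A.3(d), $\sum_tQ_t\ge cTp\|\Gamma^+\|_F^2$.

Substituting $\xi=-\bar\rho-\psi$ in the first form of $Q$ also gives $Q\ge\frac12\bar\rho^2-C\omega(\psi^2+\alpha^2)$. By Lemma A.3(c), $\sum_tQ_t\ge\frac12\sum_t\bar\rho_t^2-CTp\|\Gamma^+\|_F^2$. A convex combination of the two lower bounds yields
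$$
\dot{\mathcal V}+c\big(\eta\|\dot D\|_F^2+\|\rho^+\|^2+Tp\|\Gamma^+\|_F^2\big)\le\|F-F'\|_F\|\Gamma^+\|_F+\mathrm{err}.
$$
Sum from $k_0$ to each index up to $K$. The remaining terms of $\mathcal E^2$ at index $k_0$ are at most $C\|D^{(k_0)}\|_F^2$. Hence
$$
\mathcal E^2\le C\|D^{(k_0)}\|_F^2+C\mathcal E\Big(\int\frac{\|F-F'\|_F^2}{Tp}\Big)^{1/2}+o(\mathcal E^2),
$$
which proves the proposition. ∎

### A.5 Proof of Theorem 3.1

If there are no late indices, Lemma A.4 suffices. Otherwise, let $K_j$ be the last late index, possibly infinite, up to which run $[j]$ is a path with $\int^{K_j}\|\Delta^{[j]}\|_F^2\le\Lambda^{-3/2}$. This stopped sequence is independent of $Z_j$. By the Gaussian norm bound, we may add to our event
$$
\int^{K_j}\|Z_j\Delta^{[j]}\|_F^2\lesssim\Lambda^{-3/2}\qquad(j\in[T]).\tag{A.23}
$$
The total failure probability is $O(T^{-3})$, which is at most $T^{-2}$ for large $T$.

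We show by induction on the late index $K$ that all runs are good paths up to $K$. For $K=k_0$ this follows from Lemma A.4. Assume it for some $K$. By Lemma A.6, all runs are regular.

*Comparison with the oracle.* Proposition A.7, with Lemmas A.3(c) and A.4, gives for every run
$$
\max\|\Theta-\Theta^\circ\|_F^2+\int\big(\|r-r^\circ\|^2+Tp\|\Delta\|_F^2\big)\lesssim d.\tag{A.24}
$$
In particular $\int\|\Delta\|_F^2\lesssim\Lambda^{-2}$, so $K\le K_j$ for all $j$.

*Comparison with run $[j]$.* The full run with row $j$ deleted is regular. By (A.13),
$$
\int\|\nu_jw_j^{+\top}\|_F^2\lesssim d\int\|r_j\|^2+\int\|\dot\Theta_\perp\|_F^2\lesssim d\Lambda.
$$
Proposition A.7 and Lemma A.4 give $\mathcal E^2\lesssim d/T+1/\Lambda$ for this pair. Hence $\int\|Z_t(\Delta-\Delta^{[j]})\|_F^2\lesssim\Lambda^{-3}$ for all $t\in[T]$.

Taking $t=j$ and using (A.23) gives $\int\|Z_j\Delta\|_F^2\lesssim\Lambda^{-3/2}$ for every $j$. Then $\int\|Z_t\Delta^{[j]}\|_F^2\lesssim\Lambda^{-3/2}$ for all $t$ and $j$. So every run satisfies (A.12) with both right sides multiplied by $o(1)$.

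*One more step.* Suppose $K+1$ is late. Lemma A.1 gives $\|\Theta^+-\Theta\|_F^2\le2\eta\|Y\|^2=o(T)$. Thus $W^+$ has rank $s$ and $\|\Delta^+\|=o(1)$.

Also $\eta(\|\nu\|+\|\nu^\circ\|)\lesssim\eta\sqrt{dT}=o(\sqrt T)$. So (A.4) applies against the oracle with $\beta=o(1)$. With Lemma A.3(c), it gives $\|\Theta^+-\Theta^{\circ+}\|_F^2\lesssim d$. The new terms in the two parts of (A.12) are therefore $\lesssim d$ and $\lesssim d/T\le\Lambda^{-2}$. All runs remain good, and the induction is complete.

Thus (A.24) holds for every late $K$, with constants independent of $K$. By Lemma A.4, the early indices add $\lesssim d$ to the sum in (3.1). The left side of (3.1) is therefore $\lesssim d$, which is at most $d\Lambda$ for $T\ge T_0$. ∎

### A.6 Proof of Theorem 3.2

*The bound (3.2).* Lemma A.4, (A.24) and (A.2) give $\|\Delta\|_F^2\lesssim d/T$ throughout. For $k\le2k_0$ this is also $\lesssim1/\tau$.

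Let $k>2k_0$. The inequality (A.22) is algebraic, so we may use it with $\Delta$ in place of $\Gamma^+$ and with $\bar\rho_t=0$. Then $\psi_t=z_t^\top\Delta\bar w_t$, and Lemma A.3(d) gives
$$
cTp\|\Delta\|_F^2\le\sum_t\omega_t\big(2\psi_t^2+3|\alpha_t\psi_t|\big).
$$
Since $\sum_t\omega_t\alpha_t^2\le CTp\|\Delta\|_F^2$, we get $\sum_t\omega_t\psi_t^2\ge c'Tp\|\Delta\|_F^2$. By (A.17), we may replace $\psi_t$ here by
$$
z_t^\top\Delta w_t=u_t^\top(\varepsilon_t-r_t)+g_tv_t^\top(w_t^*-w_t).
$$
Therefore
$$
Tp\|\Delta\|_F^2\lesssim\|r\|^2+\sum_t\omega_t(\sigma^2+g_t^2).
$$
Splitting at $\tau g_t^2=10\log T$ and using $\sigma^2\le1/\tau$ shows that the last sum is $\lesssim Tp/\tau$.

By monotonicity, $\|r\|^2$ is at most its average over the indices in $[k/2,k]$. By (A.5) and (A.24), this average is $\lesssim(Tp+d)/\tau$. Hence $\|\Delta\|_F^2\lesssim1/\tau$, which proves (3.2).

*Parts (i) and (ii).* We have $\tau_K\ge\tau_*/2$, so the last-iterate bound in (i) follows from (3.2).

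Let $\bar P$ be the average of the projectors onto $B^{(1)},\dots,B^{(K)}$, and let $P^*=B^{*\top}B^*$. By Weyl's inequality, the projector onto $\bar B^{(K)}$ is at least as close to $\bar P$ as $P^*$ is. By Cauchy–Schwarz and (3.1),
$$
\sin^2\angle(\bar B^{(K)},B^*)\le4\|\bar P-P^*\|^2\le\frac4K\sum_{k=1}^K\sin^2\angle(B^{(k)},B^*)\le\frac{8d\Lambda}{T\tau_*\,p(\tau_*)}.
$$
Substituting $\tau_*$ gives the stated bounds.

*Part (iii).* Here $\tau_*=\infty$ and $p=1$. The estimates above give $\Delta\to0$ and $r\to0$, while $w_t$ stays bounded by (A.13). Hence $G_t(w_t^*-w_t)=r_t+Z_t\Delta w_t\to0$. Each $G_t$ is injective, so $\Theta^{(k)}\to\Theta^*$. ∎

## References

1. C. Zhang, L. Liu and X. Zhang. Few-shot multi-task learning of linear invariant features with Meta Subspace Pursuit. arXiv:2409.02708.
2. P. Jain, R. Meka and I. Dhillon. Guaranteed rank minimization via singular value projection. *NeurIPS*, 2010.
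3. D. Goldfarb and S. Ma. Convergence of fixed-point continuation algorithms for matrix rank minimization. *Found. Comput. Math.*, 2011.
4. N. Tripuraneni, C. Jin and M. Jordan. Provable meta-learning of linear representations. arXiv:2002.11684.
5. X. Niu, L. Su, J. Xu and P. Yang. Learning with shared representations: statistical rates and efficient algorithms. arXiv:2409.04919.
6. T. Cai, A. Chakraborty and S. Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.
7. E. Boursier, M. Konobeev and N. Flammarion. Trace norm regularization for multi-task learning with scarce data. arXiv:2202.06742.
8. K. Thekumparampil, P. Jain, P. Netrapalli and S. Oh. Sample efficient linear meta-learning by alternating minimization. arXiv:2105.08306.
9. L. Collins, H. Hassani, A. Mokhtari and S. Shakkottai. Exploiting shared representations for personalized federated learning. *ICML*, 2021.
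10. S. Ding, F. Du and C. Fang. Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation. arXiv:2605.00473.
11. K. Yang and Y. Wu. Finite-resolution information in Gaussian covariance sketches. arXiv:2612.16060.
12. Y. Yao, L. Rosasco and A. Caponnetto. On early stopping in gradient descent learning. *Constr. Approx.*, 2007.
13. S. Alinhac. The null condition for quasilinear wave equations in two space dimensions I. *Invent. Math.*, 2001.
14. R. F. Barber and W. Ha. Gradient descent with non-convex constraints: local concavity determines convergence. *Inf. Inference*, 2018.
15. C. Ma, K. Wang, Y. Chi and Y. Chen. Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.*, 2020.
16. L. Ding and Y. Chen. Leave-one-out approach for matrix completion: primal and dual analysis. *IEEE Trans. Inf. Theory*, 2020.
17. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
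18. A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.*, 1988.
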